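\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal allocation of a measurement budget: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed budget of measurements is to be shared among the coordinates of a
normal mean so as to minimize the minimax linear risk. Belitser (2015) solved
this problem for hyperrectangles and, implicitly, for ellipsoids, starting from
the risk of each allocation. We start from the estimator instead. Its best
allocation is given by the Cauchy--Schwarz inequality, and it remains only to
minimize parabolas. We obtain short self-contained proofs of both theorems,
together with a closed form for the optimal allocation over ellipsoids.
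\end{abstract}

\section{Introduction}

Consider independent observations
\[
X_i\sim N(\theta_i,\sigma_i^2/n_i),\quad i\in\mathbb{N}=\{1,2,\ldots\},
\]
with known $\sigma_i>0$ and unknown $\theta\in\Theta\subseteq\ell_2$. The real
number $n_i\ge0$ is the amount of measurement spent on $\theta_i$, and $n_i=0$
means that $\theta_i$ is not observed. Given a budget $n>0$, the observer
chooses an \emph{allocation} $\bar n=(n_i)$ from
\[
\mathcal{N}_n=\big\{\bar n:\ n_i\ge0,\ \textstyle\sum_i n_i\le n\big\}.
\]

Belitser (2015, 2016) asked which allocation has the smallest minimax linear
risk; our references are to the 2015 version. His Theorem~1 treats ellipsoids.
It rests on a saddle point lemma of Belitser and Levit (1995), which goes back
to Pinsker (1980). The answer is an infinite-dimensional minimization involving
an implicit function of $\bar n$, and only a sub-optimal allocation is found
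explicitly. His Theorem~2 treats hyperrectangles, again by computing the risk of
each allocation, followed by a Lagrange multiplier argument.

This note has two aims. The first is to prove both theorems from elementary
inequalities, with no saddle point, least favorable parameter or optimality
conditions. The second is to make the solution for ellipsoids explicit, which to
our knowledge has not been done before. The main step is to minimize over the
allocation \emph{before} minimizing over the estimator. This step is the same
for every $\Theta$, because the bias of a linear estimator does not depend on
the allocation.

Section~\ref{sec_prelim} contains this reduction. It is applied to ellipsoids in
Section~\ref{sec_ell} and to hyperrectangles in Section~\ref{sec_hyp}.
Section~\ref{sec_disc} deals with uniqueness and extensions.

\section{Preliminaries and reduction of the problem}
\label{sec_prelim}

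Throughout, $y_+=\max\{y,0\}$, $0/0=0\cdot\infty=0$, $y/\infty=0$, and
$y/0=\infty$ for $y>0$. For a nonincreasing sequence $a_i\in(0,\infty]$ tending
to zero, the ellipsoid and the hyperrectangle are
\[
\mathcal{E}=\big\{\theta\in\ell_2:\ \textstyle\sum_i\theta_i^2/a_i^2\le1\big\},
\qquad
\mathcal{H}=\big\{\theta\in\ell_2:\ |\theta_i|\le a_i\text{ for all }i\big\}.
\]
The maximal quadratic risk over $\Theta$ of the estimator $(\lambda_iX_i)$ is
\[
M(\bar n,\lambda)=\sum_i\frac{\sigma_i^2\lambda_i^2}{n_i}+b(\lambda)^2,
\qquad
b(\lambda)=\sup_{\theta\in\Theta}\Big(\sum_i(1-\lambda_i)^2\theta_i^2\Big)^{1/2},
\]
and the minimax linear risk is $R(\bar n,\Theta)=\inf_\lambda M(\bar n,\lambda)$.
An allocation $\bar n_o$ is \emph{optimal} if it minimizes $R(\bar n,\Theta)$
over $\mathcal{N}_n$.

Moving $\lambda_i$ to the nearest point of $[0,1]$ increases neither
$|\lambda_i|$ nor $|1-\lambda_i|$, so we always take
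$\lambda\in[0,1]^{\mathbb{N}}$. Then
\begin{equation}
\label{bias}
b(\lambda)=\sup_i a_i(1-\lambda_i)\ \text{ for }\mathcal{E},\qquad
b(\lambda)^2=\sum_i a_i^2(1-\lambda_i)^2\ \text{ for }\mathcal{H}.
\end{equation}
Here the upper bounds are immediate. The lower bounds come from vectors $\theta$
with one, respectively finitely many, nonzero coordinates.

The allocation is removed from the problem by means of
\[
L(\lambda)=\sum_i\sigma_i\lambda_i,\qquad
F(\lambda)=\frac{L(\lambda)^2}{n}+b(\lambda)^2 .
\]

\begin{lemma}
\label{lem1}
Let $\lambda_o$ minimize $F$, with $0<L(\lambda_o)<\infty$. Then the allocation
$n_{o,i}=n\sigma_i\lambda_{o,i}/L(\lambda_o)$ is optimal, and
$R(\bar n_o,\Theta)=F(\lambda_o)$.
\end{lemma}

\begin{proof}
For $\bar n\in\mathcal{N}_n$ and any $\lambda$, the Cauchy--Schwarz inequality
gives $L(\lambda)^2\le n\sum_i\sigma_i^2\lambda_i^2/n_i$. Hence
\begin{equation}
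\label{chain}
M(\bar n,\lambda)\ge F(\lambda)\ge F(\lambda_o)=M(\bar n_o,\lambda_o),
\end{equation}
where the equality follows by substitution. Since $\bar n_o\in\mathcal{N}_n$,
the pair $(\bar n_o,\lambda_o)$ minimizes $M$.
\end{proof}

The device is classical. For fixed weights it is the allocation of Neyman (1934)
in stratified sampling. Optimizing the design for a fixed linear estimator goes
back to Elfving (1952), and Sacks and Ylvisaker (1984) did so in the presence of
bias. Our contribution is to use it in the present problem.

\section{Optimal allocation for ellipsoids}
\label{sec_ell}

Let $\Theta=\mathcal{E}$, and let $w_i(t)=(1-t/a_i)_+$, $t\ge0$, be Pinsker's
weights. By \eqref{bias},
\begin{equation}
\label{key}
b(\lambda)\le t\quad\Longleftrightarrow\quad
\lambda_i\ge w_i(t)\ \text{ for all }i.
\end{equation}
We take this observation from Fournier et al.\ (2015, Theorem~4.2), who used it
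for a fixed allocation. Since $L$ is increasing, \eqref{key} gives
\[
F(\lambda)\ge f(b(\lambda)),\qquad F(w(t))\le f(t),\qquad\text{where}\quad
f(t)=t^2+\frac{L(w(t))^2}{n}.
\]
So if $t_o$ minimizes $f$, then $w(t_o)$ minimizes $F$, with value $f(t_o)$. By
Lemma~\ref{lem1}, the whole problem has come down to one real variable.

To find $t_o$, put $S_k=\sum_{i\le k}\sigma_i$ and
$T_k=\sum_{i\le k}\sigma_i/a_i$. Between $a_{k+1}$ and $a_k$, the function $f$
is the parabola $t^2+(S_k-tT_k)^2/n$, with vertex $t_k=S_kT_k/(n+T_k^2)$. For
$s>0$, the inequality $t_k<s$ is equivalent to $T_k(S_k/s-T_k)<n$. The numbers
\[
D_k=T_k(S_k/a_k-T_k)=T_k\sum_{i\le k}\sigma_i(a_k^{-1}-a_i^{-1})
\]
start at $D_1=0$, are nondecreasing and tend to infinity. Define
\begin{equation}
\label{t_o}
d=\max\{k:\ D_k<n\},\qquad
t_o=\max\Big\{\frac{S_dT_d}{n+T_d^2},\ a_{d+1}\Big\}.
\end{equation}
For $k>d$ we have $t_k\ge a_k$, so $f$ strictly decreases up to $a_{d+1}$; note
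that $f(0)=f(0+)$ by monotone convergence. For $k<d$ we have
$T_k(S_k/a_{k+1}-T_k)\le D_{k+1}<n$, that is, $t_k<a_{k+1}$. As $f(t)=t^2$ beyond
$a_1$, it follows that $f$ strictly increases from $a_d$ on. In between, $f$ is a
parabola with vertex $t_d<a_d$. Thus $t_o$ is the unique minimizer of $f$.
Finally, $D_{d+1}>0$ forces $a_{d+1}<a_1$. Hence $0<t_o<a_1$ and
$0<L(w(t_o))<\infty$, as Lemma~\ref{lem1} requires.

This solves the allocation problem. To recover Belitser's formulation as well,
we need Pinsker's formula for a fixed allocation. The simplest proof we know,
that of Fournier et al.\ (2015), combines \eqref{key} with the differentiation of
a convex function of $t$. The inequality $2yz\le y^2+z^2$ is enough.

\begin{lemma}
\label{lem2}
Let $t=t(\bar n)>0$ be such that $n_i>0$ whenever $a_i>t$, and
\begin{equation}
\label{root}
\sum_i\frac{\sigma_i^2w_i(t)}{n_ia_i}=t.
\end{equation}
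Then $R(\bar n,\mathcal{E})$ equals $P=\sum_i\sigma_i^2w_i(t)/n_i$.
\end{lemma}

\begin{proof}
Write $v_i=\sigma_i^2/n_i$ and $w_i=w_i(t)$, and take any $\lambda$ with
$b=b(\lambda)<\infty$. For the finitely many $i$ with $a_i>t$, we have
$1=w_i+t/a_i$ and $1\le\lambda_i+b/a_i$. Multiplying by $v_iw_i$, summing and
using \eqref{root}, we get
\[
P=\sum_iv_iw_i^2+t^2,\qquad
P\le\sum_iv_iw_i\lambda_i+tb\le\tfrac12P+\tfrac12M(\bar n,\lambda).
\]
As $b(w)\le t$, this shows that $M(\bar n,w)\le P\le M(\bar n,\lambda)$.
\end{proof}

The left side of \eqref{root} is nonincreasing in $t$, so there is at most one
solution. If all $n_i>0$, it is also continuous, and positive for small $t$, so
$t(\bar n)$ exists. Such allocations come arbitrarily close to the optimum: for
$0<\varepsilon<1$, the allocation
$n_i=(1-\varepsilon)n_{o,i}+\varepsilon n2^{-i}$ lies in $\mathcal{N}_n$ and has
risk at most $R(\bar n_o,\mathcal{E})/(1-\varepsilon)$. We have proved the next
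theorem, of which part (ii) is Theorem~1 of Belitser (2015).

\begin{theorem}
\label{th1}
{\rm(i)} With $t_o$ given by \eqref{t_o}, an optimal allocation over
$\mathcal{E}$ and its risk are
\[
n_{o,i}=\frac{n\sigma_i(1-t_o/a_i)_+}{\sum_k\sigma_k(1-t_o/a_k)_+},\qquad
R(\bar n_o,\mathcal{E})=t_o^2+\frac1n\Big(\sum_i\sigma_i(1-t_o/a_i)_+\Big)^2.
\]
{\rm(ii)} Taking the infimum over all $\bar n\in\mathcal{N}_n$ for which
$t(\bar n)$ is defined,
\[
R(\bar n_o,\mathcal{E})=\inf_{\bar n}\sum_i\frac{\sigma_i^2}{n_i}
\big(1-t(\bar n)/a_i\big)_+ .
\]
\end{theorem}

\begin{remark}
The number $t(\bar n)$ may fail to exist at the optimum itself, which is one
reason to avoid it. For $a_i=1/i$, $\sigma_i=1$ and $n=2$, part (i) gives
$t_o=1/2$, $\bar n_o=(2,0,0,\ldots)$ and risk $3/8$. For this allocation the left
side of \eqref{root} is infinite when $t<1/2$, and at most $1/4$ when $t\ge1/2$.
\end{remark}

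\begin{example}
Take the Sobolev ellipsoid $a_i=i^{-\alpha}$ with $\sigma_i=i^\beta$, where
$\alpha>0$ and $\gamma=\beta+1>0$. Comparison with an integral gives
$L(w(t))\sim\frac{\alpha}{\gamma(\alpha+\gamma)}t^{-\gamma/\alpha}$ as $t\to0$.
Also $t_o\to0$ as $n\to\infty$, since $t_o^2\le f(t)\to t^2$ for each fixed
$t>0$. We may therefore use this equivalent of $L(w(t))$ when minimizing $f$,
and we obtain
\begin{equation}
\label{sobolev}
R(\bar n_o,\mathcal{E})\sim\frac{\alpha+\gamma}{\gamma}
\Big(\frac{\alpha}{\gamma(\alpha+\gamma)^2\,n}\Big)^{\frac{\alpha}{\alpha+\gamma}},
\qquad n\to\infty.
\end{equation}

For $\beta=0$, compare this with the uniform allocation $n_i=m$, $m\to\infty$.
Writing $t=K^{-\alpha}$ in Lemma~\ref{lem2}, we find
$m\sim\frac{\alpha}{(\alpha+1)(2\alpha+1)}K^{2\alpha+1}$ and a risk equivalent to
$(2\alpha+1)K^{-2\alpha}$. Only the coordinates $i<K$ are used, at a total cost
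$n\sim mK$. By \eqref{sobolev}, spending this budget optimally divides the risk,
in the limit, by
\[
\Big(\frac{2\alpha+1}{\alpha+1}\Big)^{\frac1{\alpha+1}}.
\]
For $\alpha=1,2,3$ this is about $1.22$, $1.19$, $1.15$. Belitser (2015,
Table~1) reports $1.16$, $1.13$, $1.11$ for his sub-optimal allocation, which is
proportional to $\sigma_iw_i(t)^{1/2}$ for a suitable $t$.
\end{example}

\section{Optimal allocation for hyperrectangles}
\label{sec_hyp}

Let $\Theta=\mathcal{H}$, and suppose that $c_i=\sigma_ia_i^{-2}$ is
nondecreasing and tends to infinity. This holds under Belitser's assumption that
$\sigma_i$ is nondecreasing. The function $G(y)=\sum_i\sigma_i(y-c_i)_+$ vanishes
up to $c_1$ and then increases continuously and strictly to infinity. Let $x>0$
be the solution of $G(x)=n$, the familiar water-filling level, and put
\[
\lambda_{o,i}=(1-c_i/x)_+,\qquad\text{so that}\quad L(\lambda_o)=n/x.
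\]
By \eqref{bias} and the inequality $(L(\lambda)-n/x)^2\ge0$,
\begin{equation}
\label{parabolas}
F(\lambda)\ge\sum_i\Big[\frac{2\sigma_i\lambda_i}{x}+a_i^2(1-\lambda_i)^2\Big]
-\frac{n}{x^2},
\end{equation}
with equality at $\lambda_o$. The $i$th bracket is a parabola with vertex
$1-c_i/x$, so on $[0,1]$ it is smallest at $\lambda_{o,i}$. (If $a_i=\infty$, it
is finite only at $\lambda_{o,i}=1$.) Hence $\lambda_o$ minimizes $F$, and
Lemma~\ref{lem1} yields
\begin{equation}
\label{water}
n_{o,i}=\sigma_i(x-c_i)_+,\qquad
R(\bar n_o,\mathcal{H})=\frac{n+\sum_{c_i\le x}\sigma_ic_i}{x^2}
+\sum_{c_i>x}a_i^2 .
\end{equation}

Now $c_k\le x$ if and only if $G(c_k)\le n$. If $d_o$ is the last such $k$, the
equation $G(x)=n$ reads
$x\sum_{i\le d_o}\sigma_i=n+\sum_{i\le d_o}\sigma_ic_i$. Substituting this value
of $x$ into \eqref{water} proves Theorem~2 of Belitser (2015).

\begin{theorem}
\label{th2}
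Let $d_o=\max\big\{k:\ \sum_{i\le k}\sigma_i(\sigma_ka_k^{-2}-\sigma_ia_i^{-2})
\le n\big\}$. The allocation
\[
n_{o,i}=\sigma_i\,\frac{n+\sum_{k\le d_o}\sigma_k^2a_k^{-2}}
{\sum_{k\le d_o}\sigma_k}-\sigma_i^2a_i^{-2}\quad(i\le d_o),
\qquad n_{o,i}=0\quad(i>d_o)
\]
is optimal over $\mathcal{H}$, and
\[
R(\bar n_o,\mathcal{H})=
\frac{\big(\sum_{i\le d_o}\sigma_i\big)^2}{n+\sum_{i\le d_o}\sigma_i^2a_i^{-2}}
+\sum_{i>d_o}a_i^2 .
\]
\end{theorem}

\begin{remark}
The derivation of \eqref{water} needs no monotonicity of $a_i$ or $c_i$, if $c_1$
is replaced by $\min_ic_i$. It therefore applies whenever $c_i\to\infty$, and in
particular whenever $\inf_i\sigma_i>0$. This covers the non-monotone case in
Remark~2 of Belitser (2015).
\end{remark}

\section{Discussion}
\label{sec_disc}

\paragraph{Uniqueness.}
In both theorems the optimal allocation is unique, provided its risk is finite.
First, $F$ has only one minimizer. For $\mathcal{E}$, a minimizer satisfies
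$b(\lambda)=t_o$ and $L(\lambda)=L(w(t_o))$, so it equals $w(t_o)$ by
\eqref{key}. For $\mathcal{H}$, each bracket in \eqref{parabolas} has a single
minimizer. Now let $\bar n$ be optimal. The function $M(\bar n,\cdot)$ is lower
semicontinuous on the compact space $[0,1]^{\mathbb{N}}$, so it attains its
infimum at some $\lambda$. Then \eqref{chain} consists of equalities. The second
gives $\lambda=\lambda_o$, and the first, being equality in the Cauchy--Schwarz
bound, gives $\bar n=\bar n_o$.

\paragraph{Other sets and unequal costs.}
Lemma~\ref{lem1} assumes nothing about $\Theta$, so for another class one only
has to compute $b$ and minimize $F$. If a measurement of $\theta_i$ costs $p_i>0$
and the constraint is $\sum_ip_in_i\le n$, the same argument applies with
$p_in_i$ in place of $n_i$ and $\sigma_i\sqrt{p_i}$ in place of $\sigma_i$.

\end{document}
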